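\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact Design-Based Confidence Sequences for\\ Multi-arm Bandits with Arbitrary Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sequences allow an agent to monitor a bandit experiment and to stop it at any time. The design-based sequence of Ham, Bojinov, Lindon and Tingley is easy to compute, but its guarantee is asymptotic and rests on bounded rewards, overlap and a diverging variance. We prove that the same intervals, unchanged and at the same level, have a finite-sample guarantee for every adaptive design and every array of real rewards. With probability at least $1-\alpha$, at all times, the interval contains the estimand after we trim rewards whose assignment probabilities sum to at most $\ell+O(\log \ell)$. Here $\ell$ is the logarithmic factor that already appears in the width. No method can avoid trimming, and for these intervals our budget is optimal up to the $O(\log\ell)$ term. A second sequence attains the iterated-logarithm rate in both width and budget, with sharp leading constants. For the untrimmed estimand we obtain exact sequences with explicit remainders. We also find the sharp range of the asymptotic guarantee: with $r$ bounded empirical moments, assignment probabilities of order at least $t^{-a}$ and a variance growing at least linearly, it always holds if and only if $a+(1-a)/r\le 1/2$.
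\end{abstract}

\section{Introduction}

An agent who runs a multi-arm bandit (MAB) usually wants to learn from it as well. A clinical team wants to know how much one treatment helped the enrolled patients, and a firm wants to know how much revenue a product change gained or lost. The data are awkward for this purpose. Assignment probabilities react to earlier outcomes and can become very small, while rewards such as revenue drift over time and have no natural upper bound.

Ham, Bojinov, Lindon and Tingley \cite{ham} approach the problem by holding the potential rewards fixed and using only the randomness of the actions. Their main result, Theorem 4.2 of \cite{ham}, inserts an inverse propensity variance estimate into the normal mixture boundary of Robbins \cite{robbins}. It states that this gives an \emph{asymptotic} confidence sequence (CS) for the mean reward of an arm, or for the difference between two arms, under bounded rewards, probabilistic assignment and a diverging variance.

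Guarantees in this area are of two kinds. Asymptotic ones \cite{ham,liang,asympcs} do not require the agent to know a bound on the rewards, but they do not control the error of the reported intervals in a given finite experiment. Exact ones \cite{howard,ope,chugg,ramdas} do control it, but they use different intervals, built from a known range or a known moment bound. Neither kind says what the agent can conclude when nothing is known about the rewards.

We answer this question for the intervals of \cite{ham}. There is one obstacle that no method can remove: a few enormous rewards may never be drawn. We show that it is the only obstacle, and we determine its size. Apart from a set of rewards that the design would draw only a logarithmic number of times, the intervals are exactly valid from the first observation on.

Our main contribution is this finite-sample theorem and its matching lower bound (Section~\ref{sec:main}). Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:untrimmed} returns to the untrimmed estimand, recovers the theorem of \cite{ham}, and extends it to a sharp range of moments and exploration rates. Section~\ref{sec:context} treats contextual MAB, and Section~\ref{sec:related} gives an example and discusses earlier work.

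\section{Setup: Estimands, Estimators and Trimming}
\label{sec:setup}

\subsection{The Design-Based Model}

In round $t$ the agent draws an arm $W_t\in\{0,\dots,K-1\}$ and observes $Y_t(W_t)$. The potential rewards $Y_t(0),\dots,Y_t(K-1)$ are real numbers. We use a filtration $(\mathcal F_t)$ for which $W_t$ is $\mathcal F_t$-measurable and each $Y_t(i)$ is $\mathcal F_{t-1}$-measurable. This covers a fixed array of rewards, and also rewards that respond to the past. The agent knows the assignment probabilities
\[
p_t(i):=\Pr(W_t=i\mid\mathcal F_{t-1})\in[0,1].
\]
Nothing else is assumed until Section~\ref{sec:untrimmed}.

\subsection{Estimands and Estimation}

As in \cite{ham}, the estimand $\theta_t$ is either $Q_t(w):=t^{-1}\sum_{j\le t}Y_j(w)$ or $\tau_t(w,w'):=Q_t(w)-Q_t(w')$. In both cases $\theta_t=t^{-1}\sum_{j\le t}\sum_i c_iY_j(i)$ with $c_i\in\{0,\pm1\}$. Put $x_j(i):=c_iY_j(i)/p_j(i)$, or $x_j(i):=0$ if $p_j(i)=0$. The estimators of \cite{ham} are
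\[
\hat\theta_t:=\frac1t\sum_{j\le t}x_j(W_j),\qquad
S_t:=\begin{cases}\sum_{j\le t}(1-p_j(w))\,x_j(W_j)^2&\text{for }Q_t(w),\\[2pt]
\sum_{j\le t}x_j(W_j)^2&\text{for }\tau_t(w,w').\end{cases}
\]
Given a level $\alpha$ and a tuning constant $\eta>0$, define
\begin{equation}\label{eq:boundary}
\ell(s):=\log\frac{\sqrt{1+\eta^2s}}{\alpha},\qquad
b(s):=\sqrt{2(s+\eta^{-2})\,\ell(s)},\qquad D_t:=\frac{b(S_t)}t .
\end{equation}
The intervals $\hat\theta_t\pm D_t$ are exactly those of Theorem 4.2 in \cite{ham}.

\subsection{Coverage up to Trimming}

\begin{definition}[Trimming]
A \emph{trimming} at time $t$ is an array of numbers $\gamma_j(i)\in[0,1]$, $j\le t$. Its estimand and its \emph{cost} are
\[
\theta_t^\gamma:=\frac1t\sum_{j\le t}\sum_i c_i\{1-\gamma_j(i)\}Y_j(i),\qquad
H_t(\gamma):=\sum_{j\le t}\sum_i p_j(i)\gamma_j(i).
\]
An interval \emph{covers $\theta_t$ with budget $h$} if it contains $\theta_t^\gamma$ for some trimming with $H_t(\gamma)\le h$.
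\end{definition}

Deleting a reward thus costs the probability of drawing it. If the relevant probabilities are at least $p_{\min}$, a budget $h$ moves the estimand no further than deleting $\lceil h/p_{\min}\rceil$ rewards can. The trimming is a part of the guarantee only. The agent does not compute it and does not discard any data.

\section{Exact Confidence Sequences for Arbitrary Rewards}
\label{sec:main}

\subsection{The Normal Mixture Sequence}

\begin{theorem}[Exact CS for arbitrary rewards and designs]\label{thm:main}
There is an absolute constant $C$ such that the following holds with
\[
h(\ell):=\min\{\,3\ell+6,\ \ \ell+C\log(2+\ell)\,\},\qquad h_t:=h(\ell(S_t)).
\]
For every $\alpha\in(0,1/2]$, every $\eta>0$, every adaptive design, all real rewards and either estimand,
\[
\Pr\big(\text{for all }t\ge1,\ \ \hat\theta_t\pm D_t\text{ covers }\theta_t\text{ with budget }h_t\big)\ \ge\ 1-\alpha .
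\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. Both $D_t$ and the explicit budget $3\ell(S_t)+6$ are computed from the observed data.

The main difficulty is that there is no error probability to spare. Brownian motion crosses $\pm b$ with probability exactly $\alpha$, so we cannot control the unobserved rewards on a second event and take a union bound. We instead build one supermartingale that controls both the estimation error and the cost of trimming. Its normal mixture part drifts downward whenever rewards of non-negligible size can be drawn, and this drift pays for the other part.

The next result shows that the budget cannot be lowered by more than $O(\log\ell)$. All our lower bounds use two arms, the estimand $\tau_t=\tau_t(w,w')$, fixed rewards and non-adaptive designs.

\begin{theorem}[Optimality of the budget]\label{thm:lower}
Let $\alpha\in(0,1/2]$ and let $\tilde h:[0,\infty)\to[0,\infty)$ be locally bounded. Let $I_t$ be bounded intervals computed from the data. Suppose that, for all designs and rewards, with probability at least $1-\alpha$ every $I_t$ covers $\tau_t$ with budget $\tilde h(S_t)$.
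\begin{enumerate}
\item[(a)] Whatever the intervals are, $\tilde h(0)\ge\log(1/\alpha)=\ell(0)$.
\item[(b)] If $I_t=\hat\tau_t\pm D_t$, then $\tilde h(s)\ge \ell(s)-\frac12\log\ell(s)-\log4$ for every $s\ge\eta^{-2}$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:lower}. Part (a) is a design-based form of the argument of Bahadur and Savage \cite{bahadur}, and it rules out a budget of zero. Part (b) and Theorem~\ref{thm:main} together identify the optimal budget for $\hat\tau_t\pm D_t$ as $\ell+O(\log\ell)$ when $\ell\to\infty$.

\subsection{An Iterated-Logarithm Sequence}

In long experiments, a different boundary reduces both the width and the budget. For $k\ge4$, evaluate \eqref{eq:boundary} with $\eta_k^2=e^{-k}$ and $\alpha_k=\alpha/(k\log^2k)$. Let $D_t^*$ be the smallest of the resulting half-widths. Let $h_t^*$ be the budget of Theorem~\ref{thm:main} for the first minimizing $k$.

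For the lower bound, call intervals $I_t$ computed from the data \emph{moderate} if, for some constant $A$, their lengths satisfy
\begin{equation}\label{eq:moderate}
t|I_t|\le\omega(S_t),\qquad \omega(s):=A\sqrt{s+1}\,\log^A(s+e).
\end{equation}
Moderate intervals may have any center.

\begin{theorem}[Iterated-logarithm CS]\label{thm:lil}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every design, all rewards and either estimand, with probability at least $1-\alpha$ every interval $\hat\theta_t\pm D_t^*$ covers $\theta_t$ with budget $h_t^*$. As $S_t\to\infty$,
\[
tD_t^*\le(1+o(1))\sqrt{2S_t\log\log S_t},\qquad h_t^*\le(1+o(1))\log\log S_t .
\]
\item[(b)] For each $\epsilon\in(0,1)$ there is a design with the following property. For every moderate sequence there are rewards under which, almost surely, infinitely many $I_t$ fail to cover $\tau_t$ with budget $(1-\epsilon)\log\log(S_t+e^e)$. We may require either that the assignment probabilities are constant or that $|Y_t(i)|\le1$.
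\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lil}. By part (b), dropping either boundedness or overlap already forces the budget $\log\log S_t$, with constant one.

The constant in the width is also sharp for intervals centered at $\hat\tau_t$. Take all rewards equal to one and both probabilities equal to $1/2$. Then $\tau_t=0$, $S_t=4t$, and $t\hat\tau_t$ is a symmetric random walk with steps $\pm2$. A budget $h$ moves $t\tau_t$ by at most $2h$. The classical law of the iterated logarithm therefore excludes a smaller constant, even with a budget of order $\sqrt{S_t}$.

\section{Confidence Sequences for the Untrimmed Estimand}
\label{sec:untrimmed}

In this section $p_t(i)>0$ whenever $c_i\neq0$.

\subsection{Exact Confidence Sequences}

Any information on the size of the rewards limits what a trimming can do. Define
\[
B_t(r):=\Big(\sum_{j\le t}\sum_i p_j(i)|x_j(i)|^r\Big)^{1/r}\quad(1\le r<\infty),\qquad
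B_t(\infty):=\max_{j\le t,\,i}|x_j(i)| .
\]
H\"older's inequality gives $t|\theta_t-\theta_t^\gamma|\le\sum_{j,i}p_j(i)\gamma_j(i)|x_j(i)|\le H_t(\gamma)^{1-1/r}B_t(r)$. Theorems~\ref{thm:main} and \ref{thm:lil} then yield the following.

\begin{corollary}[Exact CS for the untrimmed estimand]\label{cor:exact}
Let $\alpha\le1/2$. With probability at least $1-\alpha$, for all $t\ge1$ and all $r\in[1,\infty]$,
\[
|\hat\theta_t-\theta_t|\le D_t+\frac{h_t^{1-1/r}B_t(r)}t .
\]
The same statement holds with $(D_t^*,h_t^*)$ in place of $(D_t,h_t)$.
\end{corollary}

The underlying event does not involve $r$ or any bound on the rewards. Such a bound can therefore be supplied after the experiment, and several can be tried without a multiplicity correction.

Suppose, for instance, that $|Y_t(i)|\le M$ and $p_t(i)\ge p_{\min}$, and let $m=M/p_{\min}$. Then
\begin{equation}\label{eq:bounded}
\hat\theta_t\pm\Big\{D_t+\frac{m\,(3\ell(S_t)+6)}t\Big\}
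\end{equation}
is an exact CS. The added term is explicit and of order $\log(S_t)/t$. The strong approximation used in \cite{ham} leaves an unspecified term that is $o(S_t^{3/8}\log(S_t)/t)$.

\subsection{Asymptotic Confidence Sequences}

\begin{definition}[Asymptotic CS \cite{asympcs}]
The intervals $\hat\theta_t\pm D_t$ form a $(1-\alpha)$ asymptotic CS if there is an exact $(1-\alpha)$ CS $\hat\theta_t\pm\tilde D_t$, which may depend on unknown quantities, such that $\tilde D_t/D_t\to1$ almost surely.
\end{definition}

In the setting of \eqref{eq:bounded}, the increments of $S_t$ are bounded, and their conditional means dominate the conditional variances of the $x_t(W_t)$. If these variances have an infinite sum, then $S_t\to\infty$ by the conditional Borel--Cantelli lemma. Hence \eqref{eq:bounded} implies Theorem 4.2 of \cite{ham} for probabilities bounded away from zero. We now let the rewards grow and the probabilities decay.

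\begin{assumption}[Moments and exploration]\label{ass}
Let $r\in[1,\infty]$ and $a\ge0$. Almost surely, $\liminf_t S_t/t>0$ and, for each arm with $c_i\ne0$,
\[
\inf_t t^ap_t(i)>0,\qquad \sup_t\frac1t\sum_{j\le t}|Y_j(i)|^r<\infty .
\]
For $r=\infty$ the last condition means $\sup_t|Y_t(i)|<\infty$.
\end{assumption}

\begin{theorem}[Sharp range of the asymptotic CS]\label{thm:range}
Let $\alpha\le1/2$.
\begin{enumerate}
\item[(a)] If $a+(1-a)/r\le1/2$ and Assumption~\ref{ass} holds, then $\hat\theta_t\pm D_t$ is a $(1-\alpha)$ asymptotic CS for $\theta_t$.
\item[(b)] If $a+(1-a)/r>1/2$, there is a design with the following property. For every moderate sequence there are rewards for which Assumption~\ref{ass} holds and, almost surely, $\tau_t\notin I_t$ infinitely often. In particular, $\hat\tau_t\pm D_t$ can fail to be an asymptotic CS.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lil} gives the proof. With probabilities bounded below, a bounded empirical second moment suffices, and no Lindeberg condition is needed. With bounded rewards, the probabilities may decay like $t^{-1/2}$ but at no faster polynomial rate.\footnote{For $r=\infty$, the example in part (b) has bounded rewards, a diverging variance and $0<p_t(i)<1$. So Assumption 1 of \cite{ham} has to be read as a uniform bound, as the text around it suggests.}

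\section{Contextual Multi-arm Bandits}
\label{sec:context}

Suppose the agent sees a context $X_t$ before acting, and include $X_t$ in $\mathcal F_{t-1}$. Let $\hat Y_t(i)$ be any prediction of $Y_t(i)$ from $X_t$ and the earlier data. Compute $x_j(i)$ and $S_t$ from the residuals $Y_j(i)-\hat Y_j(i)$, and put
\[
\hat\theta_t^X:=\frac1t\sum_{j\le t}\Big\{\sum_ic_i\hat Y_j(i)+x_j(W_j)\Big\}.
\]
A trimming now replaces $Y_j(i)$ by $\{1-\gamma_j(i)\}Y_j(i)+\gamma_j(i)\hat Y_j(i)$.

\begin{corollary}[CS for contextual MAB]
Theorem~\ref{thm:main}, Theorem~\ref{thm:lil}(a), Corollary~\ref{cor:exact} and Theorem~\ref{thm:range}(a) hold for $\hat\theta_t^X$, with Assumption~\ref{ass} imposed on the residuals in the last case.
\end{corollary}

Indeed, the residuals are $\mathcal F_{t-1}$-measurable, so they are themselves an admissible array of rewards. We apply each result to them and add back the known predictions. In contrast to Theorem 5.1 of \cite{ham}, the predictions may be unbounded and may differ between arms, and $Q_t(w)$ is covered as well.

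\section{An Example and Related Work}
\label{sec:related}

\subsection{Size of the Budget}

The numbers below are evaluations of the formulas, not simulations.

\begin{example}[A large two-arm experiment]
Take $\alpha=0.05$, $\eta=0.77$ as recommended in \cite{ham}, and probabilities $1/2$. Suppose that at $t=10^6$ the observed rewards have mean square one. Then $S_t=4\times10^6$, $\ell(S_t)\approx10.34$, $D_t\approx0.0091$ and $h_t\le37.1$. With no knowledge of the rewards, the interval $\hat\tau_t\pm D_t$ is valid up to the contribution of $75$ of the two million potential rewards. If the agent later accepts that $|Y_j(i)|\le5$, then \eqref{eq:bounded} gives the exact half-width $0.0095$. The closed-form exact CS of \cite[Theorem 4.1]{ham} gives $0.0198$. That sequence can be narrower than ours at intermediate times, but here its half-width does not tend to zero.
\end{example}

\subsection{Comparison with Related Work}

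The closest probabilistic result is due to de la Pe\~na, Klass and Lai \cite{pena}. They prove an upper law of the iterated logarithm for arbitrary adapted sequences, self-normalized and centered at truncated conditional means. The idea that changing the centering can replace moment assumptions comes from their work. Their law is an almost sure limit, and it specifies a truncation level. Theorem~\ref{thm:main} holds in finite samples with the Brownian boundary and error level unchanged, and it bounds the amount removed by an observable quantity that is optimal to first order. For conditionally symmetric increments, the mixture boundary is known to be exact without trimming; see Lemma 1.4 of \cite{pena}. Inverse propensity errors are in general not symmetric.

Exact sequences for time-varying means go back to Howard et al.\ \cite{howard}, whose treatment effect bound needs a known range and a known $p_{\min}$. Waudby-Smith et al.\ \cite{ope} remove $p_{\min}$ for rewards in $[0,1]$. Mineiro \cite{mineiro} gives lower bounds for nonnegative heavy-tailed data, and Chugg and Ramdas \cite{chugg} give closed forms for bounded data. Ramdas and Martinez-Taboada \cite{ramdas} reach the sharp iterated-logarithm width for unbounded data, given a constant conditional mean and a known bound on a moment of order above two. Fixed-sample design-based bounds appear in \cite{sandoval,freidling}. When a tight range is known, intervals built for that range may be narrower than \eqref{eq:bounded}. Caughey et al.\ \cite{caughey} obtain randomization inference for arbitrary outcomes by targeting quantiles of individual effects instead of a mean.

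Asymptotic sequences were introduced in \cite{asympcs}, where the martingale version is proved under a Lindeberg-type condition. For bounded rewards, Liang and Bojinov \cite{liang} extend the sequence of \cite{ham} to probabilities that decay more slowly than $t^{-1/4}$. Li and Zhao \cite{li} prove fixed-time central limit theorems under a variance convergence condition. For bounded rewards their Lindeberg condition allows probabilities of larger order than $T^{-1/2}$, so this exponent has appeared before in a sufficient condition. Theorem~\ref{thm:range} covers every moment order, includes the boundary of the range, and has a converse.

Our proofs use several established tools: the method of mixtures \cite{robbins}, soft truncation combined with a change of measure in the style of Catoni and Giulini \cite{catoni}, and a logarithmic inequality of the kind used in \cite{pena,fan,howard}. To our knowledge, the supermartingale \eqref{eq:potential} is new.

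We close with the limits of these results. We have not computed $C$, and our proof gives a large value, so $3\ell+6$ is the budget to use in practice. The coefficient of $\log\ell$ in the optimal budget remains open. Sharpness of the width is shown only for intervals centered at the inverse propensity estimator. Finally, we make no claim about the fixed-time normal interval of \cite{ham}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

A reward with $p_j(i)=0$ is almost surely not drawn and can be deleted at no cost. We may therefore take all such rewards to be zero. Write $Z_t:=t(\theta_t-\hat\theta_t)$. Steps 1--3 construct an event of probability at least $1-\alpha$. Steps 4 and 5 are deterministic and establish the two budgets on that event.

\paragraph{Step 1: Representing each round by an exponential clock.}
Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the experiment. Let $\mathcal G_t:=\mathcal F_t\vee\sigma(U_1,\dots,U_t)$, and let $E_U$ integrate over the $U_j$ only. For round $j$, whose index we drop, we construct an $\mathcal F_{j-1}$-measurable horizon $\Lambda\in[0,\infty]$ and laws $(P_s)_{0\le s<\Lambda}$, together with $\mathcal G_j$-measurable variables $(\zeta,\xi)$. Given $\mathcal G_{j-1}$, the time $\zeta$ is standard exponential. Given also $\zeta$, the mark $\xi$ has law $P_\zeta$ if $\zeta<\Lambda$ and is zero otherwise.
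\begin{itemize}
\item For $\tau_t(w,w')$, take $\Lambda=\infty$, $P_s=\sum_ip(i)\delta_{x(i)}$, $\zeta=-\log U$ and $\xi=x(W)$.
\item For $Q_t(w)$, write $p=p(w)$ and $x_0=x(w)$. If $p\in\{0,1\}$, the round changes neither $Z$ nor $S$, and we take $\Lambda=0$ and $\zeta=-\log U$. Otherwise take $\Lambda=-\log(1-p)$ and let $P_s$ be the point mass at $x_0e^{s-\Lambda}$. Put $\zeta=-\log(1-pU)$ if $W=w$, and $\zeta=\Lambda-\log U$ if $W\ne w$.
\end{itemize}
Define the finite, compactly supported measures
\[
\tilde\mu_t:=\sum_{j\le t}\int_0^{\zeta_j\wedge\Lambda_j}P_{j,s}\,ds,\qquad \mu_t:=E_U\tilde\mu_t .
\]
We claim that
\begin{equation}\label{eq:embed}
E_U\Big[\int x\,d\tilde\mu_t-\sum_{j\le t}\xi_j\Big]=Z_t,\qquad E_U\sum_{j\le t}\xi_j^2=S_t .
\end{equation}
For $\tau_t$ this follows from $E_U\zeta=1$. For $Q_t$, a round contributes $x_0(1-e^{-\Lambda})=Y(w)$ to the bracket if $W\ne w$. If $W=w$, it contributes $-x_0e^{-\Lambda}=Y(w)-x_0$, and
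\[
E_U\xi^2=\frac{x_0^2}p\int_0^\Lambda e^{2(s-\Lambda)}e^{-s}\,ds=(1-p)x_0^2 .
\]
This proves \eqref{eq:embed}.

With the experiment held fixed, each Borel function $\kappa:\mathbb R\to[0,1]$ defines a trimming. For $\tau_t$, put $\gamma_j(i)=\kappa(x_j(i))$. For $Q_t$, in rounds with $\Lambda>0$ put
\[
\gamma_j(w)=\frac1pE_U\int_0^{\zeta\wedge\Lambda}e^{s-\Lambda}\kappa(x_0e^{s-\Lambda})\,ds\in[0,1],
\]
and set all other entries to zero. In both cases $t(\theta_t-\theta_t^\gamma)=\int x\kappa\,d\mu_t$ and $H_t(\gamma)\le\int\kappa\,d\mu_t$. So coverage with budget $h$ follows once we find $\kappa$ with
\begin{equation}\label{eq:goal}
\int\kappa\,d\mu_t\le h,\qquad \Big|Z_t-\int x\kappa\,d\mu_t\Big|\le b(S_t).
\end{equation}

\paragraph{Step 2: Building the supermartingale.}
For $u\in\mathbb R$ and $q\ge0$, define
\begin{align*}
f_q(u)&:=u+(1+q)u^2/2, & \psi(u)&:=e^{-u^2/2}\sinh u,\\
\varepsilon(u)&:=1-e^{-u^2/2}\cosh u, & g(u)&:=1-\psi(u)/u,\quad g(0):=0 .
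\end{align*}
Then $1-e^{-f_0}=\psi+\varepsilon$. We need two elementary bounds:
\begin{equation}\label{eq:elem}
0\le g(u)\le\min\{1,u^2/3\},\qquad (1-e^{-u^2/2})^2\le3\varepsilon(u).
\end{equation}
Put $y=u^2/2$. The first bound follows from $1+y/3\le\sinh(u)/u\le e^y$ and the tangent inequality $e^{-y}(1+y/3)\ge1-2y/3$. For the second, $\cosh u=\sum_{n\ge0}y^n/\{n!\,(2n-1)!!\}$ gives
\[
3e^y\varepsilon(u)\ge2(e^y-1-y)\ge2(\cosh y-1)=e^y(1-e^{-y})^2 .
\]

Fix $\lambda\in\mathbb R$ and $q\ge0$, and let $\bar q=\max\{1,q\}$. Define
\begin{align*}
\log M_t&:=\int\psi(\lambda x)\,d\tilde\mu_t-\sum_{j\le t}f_0(\lambda\xi_j),\\
\log N_t&:=\int(1-e^{-f_q(\lambda x)})\,d\tilde\mu_t-\sum_{j\le t}f_q(\lambda\xi_j),
\end{align*}
and
\begin{equation}\label{eq:potential}
\Phi(M,N):=M+\frac1{23\bar q^2}\,\frac{(M-N)^2}{M+N}.
\end{equation}
With $\chi:=M^2/(M+N)$ we have $(M-N)^2/(M+N)=N-3M+4\chi$. Hence
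\begin{equation}\label{eq:dominate}
\Phi(1,1)=1,\qquad \Phi\ge M,\qquad \Phi\ge N/(23\bar q^2).
\end{equation}
We show that $\Phi(M_t,N_t)$ is a $(\mathcal G_t)$-supermartingale. For fixed $u$, consider the operator
\[
\mathcal L_u\phi:=\psi M\,\partial_M\phi+(1-e^{-f_q})N\,\partial_N\phi+\phi(Me^{-f_0},Ne^{-f_q})-\phi(M,N),
\]
where $\psi,f_0,f_q$ are evaluated at $u$. Directly, $\mathcal L_uM=-\varepsilon M$ and $\mathcal L_uN=0$. Put $v=N/(M+N)$ and $\delta=1-e^{-qu^2/2}$, so that $e^{-f_q}=e^{-f_0}(1-\delta)$. Then
\begin{align*}
\frac{\mathcal L_u\chi}\chi&=(1+v)(1-e^{-f_0}-\varepsilon)-v\{1-e^{-f_0}(1-\delta)\}+\frac{e^{-f_0}}{1-v\delta}-1\\
&=-(1+v)\varepsilon+e^{-f_0}\frac{v^2\delta^2}{1-v\delta}.
\end{align*}
We have $\chi=M(1-v)\le M(1-v\delta)$ and $e^{-f_0}\le\sqrt e$. Also $\delta\le\bar q(1-e^{-u^2/2})$, so $\delta^2\le3\bar q^2\varepsilon$ by \eqref{eq:elem}. Thus $\mathcal L_u\chi\le3\sqrt e\,\bar q^2\varepsilon M$. Since $3+12\sqrt e<23$,
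\[
\mathcal L_u\Phi\le\varepsilon M\Big(-1+\frac{3+12\sqrt e\,\bar q^2}{23\bar q^2}\Big)\le0 .
\]

Now condition on $\mathcal G_{j-1}$. Let $\phi(s)$ be the value of $\Phi$ after the clock of round $j$ has run for time $s$ without ringing. Let $\phi^+(s)$ be the expected value of $\Phi$ just after a ring at time $s$. Then
\[
\phi'(s)+\phi^+(s)-\phi(s)=\int\mathcal L_{\lambda x}\Phi\;P_s(dx)\le0 .
\]
Multiplying by $e^{-s}$ and integrating gives
\[
e^{-\Lambda}\phi(\Lambda)+\int_0^\Lambda e^{-s}\phi^+(s)\,ds\le\phi(0).
\]
When $\Lambda=\infty$ the first term is omitted, which is allowed because $\phi\ge0$. The left side equals $E[\Phi(M_j,N_j)\mid\mathcal G_{j-1}]$, so the supermartingale property holds.

\paragraph{Step 3: Mixing.}
Integrate $\Phi(M_t,N_t)$ over $\lambda\sim\Pi:=\mathcal N(0,\eta^2)$ and over $q\ge0$ with law $\frac12\delta_{2/3}+\frac12(1+q)^{-2}dq$. Then apply $E_U$, which here is the conditional expectation given $\mathcal F_t$. The result is a nonnegative $(\mathcal F_t)$-supermartingale that starts at one. By Ville's inequality, with probability at least $1-\alpha$ it stays below $1/\alpha$ for all $t$.

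We work on this event, fix $t$, and write $Z,S,\mu$, $\ell=\ell(S)$, $b=b(S)$ and $V=S+\eta^{-2}$. Put
\begin{align*}
G(\lambda)&:=Z-\int x\,g(\lambda x)\,d\mu,\\
L(\lambda,q)&:=\lambda Z-(1+q)\lambda^2S/2+\int(1-e^{-f_q(\lambda x)}-\lambda x)\,d\mu .
\end{align*}
By \eqref{eq:embed}, $E_U\log M_t=\lambda G(\lambda)-\lambda^2S/2$ and $E_U\log N_t=L(\lambda,q)$. The function $G$ is even and $\Pi$ is symmetric. So \eqref{eq:dominate} and Jensen's inequality give
\begin{align}
\int\cosh(\lambda G(\lambda))\,e^{-\lambda^2S/2}\,d\Pi&<1/\alpha,\label{eq:A}\\
\int e^{L(\lambda,2/3)}\,d\Pi&<46/\alpha,\label{eq:B}\\
\iint e^{L(\lambda,q)}(1+q)^{-4}\,dq\,d\Pi&<46/\alpha.\label{eq:C}
\end{align}
By convexity of the exponential, \eqref{eq:B} and \eqref{eq:C} remain true if $L$ is replaced by
\begin{equation}\label{eq:Lbar}
\bar L(\lambda,q):=\frac{L(\lambda,q)+L(-\lambda,q)}2=\int\big(1-e^{-(1+q)\lambda^2x^2/2}\cosh\lambda x\big)d\mu-\frac{(1+q)\lambda^2S}2 .
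\end{equation}

\paragraph{Step 4: The budget $3\ell+6$.}
The Gaussian integral
\[
F(z,S):=\int\cosh(\lambda z)e^{-\lambda^2S/2}\,d\Pi=\frac{e^{z^2/(2V)}}{\sqrt{1+\eta^2S}}
\]
satisfies $F(b,S)=1/\alpha$ and $\partial_zF(b,S)=b/(\alpha V)$. Let $\beta=b/\sqrt V=\sqrt{2\ell}$ and $y=\lambda\sqrt V$. It follows that
\[
\frac{d\nu}{d\Pi}:=\frac{\alpha V}b\,\lambda\sinh(\lambda b)\,e^{-\lambda^2S/2}=\alpha\,\frac{y\sinh(\beta y)}\beta\,e^{-\lambda^2S/2}
\]
defines a probability measure $\nu$. Its second moment is given by
\[
\sigma^2:=E_\nu y^2=V\,\frac{\partial_z^3F(b,S)}{\partial_zF(b,S)}=\beta^2+3 .
\]
For either sign, convexity gives $\cosh(\lambda G)\ge\cosh(\lambda b)+\lambda\sinh(\lambda b)(\pm G-b)$. Inserting this in \eqref{eq:A} shows that $|E_\nu G|<b$. In other words, the function $\kappa_0(x):=E_\nu\,g(\lambda x)\in[0,1]$ satisfies
\begin{equation}\label{eq:soft}
\Big|Z-\int x\kappa_0\,d\mu\Big|<b .
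\end{equation}

It remains to bound $\int\kappa_0\,d\mu$. Since $u\coth u\le1+u^2/3\le e^{u^2/3}$, we have $g(u)\le1-e^{-5u^2/6}\cosh u$. By \eqref{eq:Lbar}, $\int g(\lambda x)\,d\mu\le\bar L(\lambda,2/3)+\frac56\lambda^2S$. Jensen's inequality gives the change of measure bound $E_\nu\bar L\le\log\int e^{\bar L}d\Pi+E_\nu\log(d\nu/d\Pi)$. Combining these with \eqref{eq:B},
\begin{align*}
\int\kappa_0\,d\mu&\le\log46+E_\nu\log\frac{y\sinh(\beta y)}\beta+\frac S3E_\nu\lambda^2\\
&\le\log46+\beta\sigma+\log\frac\sigma{2\beta}+\frac{\sigma^2}3
\ \le\ \frac43\beta^2+\frac52+\log\frac{23\sigma}\beta .
\end{align*}
The second line uses $y\sinh(\beta y)\le|y|e^{\beta|y|}/2$, $E_\nu|y|\le\sigma$, $S\le V$ and $\beta\sigma\le\beta^2+3/2$. Because $\ell\ge\log2$, we have $23\sigma/\beta<41$. Therefore $\int\kappa_0\,d\mu\le\frac83\ell+6.22\le3\ell+6$. Together with \eqref{eq:soft}, this proves \eqref{eq:goal} for $h=3\ell+6$.

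\paragraph{Step 5: The budget $\ell+O(\log\ell)$.}
We prove \eqref{eq:goal} for $h=\ell+200\log\ell$ whenever $\ell$ exceeds an absolute constant $\ell_0$. Step 4 covers $\ell\le\ell_0$ once $C$ is large enough. All estimates below are for $\ell>\ell_0$, and in particular $h\le2\ell$.

Call $\kappa:\mathbb R\to[0,1]$ \emph{feasible} if $\int\kappa\,d\mu\le h$. It suffices to find a feasible $\kappa$ with $Z-\int x\kappa\,d\mu\le b$. Indeed, \eqref{eq:A}--\eqref{eq:C} are unchanged when we reverse the signs of $x$ and $Z$. So there is then also a feasible function with $Z-\int x\kappa\,d\mu\ge-b$, and some convex combination of the two satisfies \eqref{eq:goal}.

Multiply $x$, $Z$, $\sqrt S$, $1/\eta$ and $1/\lambda$ by $b/V$. This preserves $\ell$ and \eqref{eq:A}--\eqref{eq:C}, and it makes $V=b=2\ell$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
Z-\int x\kappa\,d\mu>2\ell\qquad\text{for every feasible }\kappa .
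\end{equation}
Let $L^\circ$ and $\bar L^\circ$ denote $L$ and $\bar L$ with $S$ replaced by $V=2\ell$. Write out the density of $\Pi$ in \eqref{eq:C} and use $1/\alpha=e^\ell/(\eta\sqrt V)$. This gives
\[
\iint e^{L^\circ}\frac{dq\,d\lambda}{(1+q)^4}\le46\sqrt{\pi/\ell}\;e^\ell\le e^\ell,
\]
and the same bound for $\bar L^\circ$. Call a set of pairs $(\lambda,q)$ \emph{large} if its measure under $(1+q)^{-4}dq\,d\lambda$ is at least $\ell^{-8}$. Every large set contains a point with $L^\circ\le\ell+8\log\ell$, and a point with $\bar L^\circ\le\ell+8\log\ell$.

\emph{(i) A second moment bound.} Let $0<\vartheta\le10$. The set
\[
\{1\le\ell\lambda^2\le1+1/\ell,\quad 2\vartheta\ell\le q\le2\vartheta\ell+1\}
\]
has measure at least a constant times $\ell^{-11/2}$, so it is large. On it, $q\lambda^2/2\ge\vartheta$ and $(1+q)\lambda^2\ell\le2\vartheta\ell+23$. By \eqref{eq:Lbar} and $\cosh u\le e^{u^2/2}$,
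\begin{equation}\label{eq:var}
\int(1-e^{-\vartheta x^2})\,d\mu\le(2\vartheta+1)\ell+9\log\ell .
\end{equation}

\emph{(ii) Deleting the largest values.} Let $\rho:=\inf\{z\ge0:\mu(z,\infty)\le h\}$. Taking $\vartheta=1/\ell$ in \eqref{eq:var} gives $\mu(\ell,\infty)\le h$, so $\rho\le\ell$. Let $\kappa$ equal one above $\rho$ and zero below it. If $\rho>0$, choose $\kappa(\rho)$ so that $\int\kappa\,d\mu=h$, and otherwise put $\kappa(0)=0$. Then \eqref{eq:contra} gives
\begin{equation}\label{eq:Zlarge}
Z>2\ell+\rho h+\int(x-\rho)_+\,d\mu .
\end{equation}
Put $\lambda_0=1/(1+\rho)$ and consider the set
\[
\{(1-1/\ell)\lambda_0\le\lambda\le\lambda_0,\quad \rho\le q\le\rho+1/\ell\}.
\]
Its measure is at least $\ell^{-2}(\ell+2)^{-5}$, so it is large. Fix a point in it with $L^\circ\le\ell+8\log\ell$, and define
\[
\Delta(x):=1-e^{-f_q(\lambda x)}-\lambda\min\{x,\rho\}.
\]
This function is nonnegative. For $x\le\rho$, the number $u=\lambda x$ is at most $\rho/(1+\rho)$, so
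\[
-\log(1-u)-u=\int_0^u\frac{z\,dz}{1-z}\le(1+\rho)\frac{u^2}2\le(1+q)\frac{u^2}2,
\]
which says that $\Delta(x)\ge0$. On $[\rho,\infty)$, $\Delta$ is increasing.

By \eqref{eq:Zlarge},
\[
L^\circ\ge\lambda(2\ell+\rho h)-(1+q)\lambda^2\ell+\int\Delta\,d\mu
\ge\ell+(h-\ell)\frac\rho{1+\rho}-3+\int\Delta\,d\mu .
\]
Here we used $\lambda(2\ell+\rho h)\ge\lambda_0(2\ell+\rho h)-2$ and $(1+q)\lambda^2\ell\le\lambda_0\ell+1$. It follows that
\[
\frac{200\rho}{1+\rho}\log\ell+\int\Delta\,d\mu\le9\log\ell .
\]
Hence $\rho<1/20$ and $0.9\le\lambda\le1$. For $x>1/10$ we then have $\Delta(x)\ge1-e^{-0.09}-1/20>1/30$. Consequently
\begin{equation}\label{eq:tail}
\mu(1/10,\infty)\le270\log\ell .
\end{equation}

\emph{(iii) The contradiction.} For $|x|\le1/10$ we have $1-e^{-10x^2}\ge9.5x^2$. So \eqref{eq:var} with $\vartheta=10$ bounds $\int_{|x|\le1/10}x^2d\mu$ by $(21\ell+9\log\ell)/9.5$. By \eqref{eq:elem},
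\[
\kappa_0(x)\le\frac{x^2}3E_\nu\lambda^2=\frac{x^2}3\Big(1+\frac3{2\ell}\Big).
\]
Together with \eqref{eq:tail}, this gives
\[
\int_{x>0}\kappa_0\,d\mu\le\frac{21}{28.5}\,\ell+O(\log\ell)\le h .
\]
Thus $\kappa=\kappa_0\mathbf 1\{x>0\}$ is feasible. By \eqref{eq:soft}, $Z-\int x\kappa\,d\mu\le Z-\int x\kappa_0\,d\mu<2\ell$. This contradicts \eqref{eq:contra} and proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{Step 1: A block that may go unobserved.}
Suppose that $S=s$ after a fixed number of rounds, possibly zero. Append $N=\lfloor\tilde h(s)/p\rfloor+1$ rounds with $p_t(w)=p$, $Y_t(w)=y>0$ and $Y_t(w')=0$. With probability $(1-p)^N$, independently of the past, arm $w$ is not drawn in this block. Then $S$ remains equal to $s$, and the final interval is one of finitely many bounded intervals that do not depend on $y$.

A trimming of cost at most $\tilde h(s)$ leaves a total of at least $y(N-\tilde h(s)/p)$ in the block. For large $y$, coverage therefore fails whenever the block goes unobserved. As $p\to0$, the probability of this event tends to $e^{-\tilde h(s)}$. With no earlier rounds we obtain $e^{-\tilde h(0)}\le\alpha$, which is part (a).

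\paragraph{Step 2: Using up the error probability.}
For part (b), precede the block by $n$ rounds with probabilities $1/2$ and $Y_t(w)=Y_t(w')=\frac12\sqrt{s/n}$. In these rounds $S_t=st/n$ and $\tau_t=0$, and $t\hat\tau_t$ is a symmetric walk with steps $\pm\sqrt{s/n}$. Trimming moves $t\tau_t$ by at most $\sqrt{s/n}\,\sup_{[0,s]}\tilde h$, which tends to zero.

Let $\pi_n$ be the probability of a failure in these rounds. Let $B$ be a Brownian motion and $T:=\inf\{v:|B_v|>b(v)\}$. Donsker's theorem and the portmanteau theorem give $\liminf_n\pi_n\ge\Pr(T<s)$.

With $F$ as in Step 4 of Appendix~\ref{app:main}, $F(B_v,v)$ is a continuous martingale that starts at one. Optional stopping at $T\wedge s$ gives
\[
1\le\frac{\Pr(T<s)}\alpha+E\big[F(B_s,s);|B_s|\le b(s)\big]\le\frac{\Pr(T<s)}\alpha+\frac{2b(s)}{\sqrt{2\pi s(1+\eta^2s)}} .
\]
The last step holds because the product of $F(\cdot,s)$ and the density of $B_s$ is largest at zero. Write $\ell=\ell(s)$. Since $s+\eta^{-2}\le2s$, we obtain $\Pr(T<s)\ge\alpha-2\sqrt\ell\,e^{-\ell}$.

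\paragraph{Step 3: Combining the two parts.}
Validity requires $\pi_n+(1-\pi_n)(1-p)^N\le\alpha$, and in particular $\pi_n\le1/2$. Letting $n\to\infty$ and $p\to0$ gives $\frac12e^{-\tilde h(s)}\le2\sqrt\ell\,e^{-\ell}$. This is part (b). \qed

\section{Proofs of Theorems~\ref{thm:lil} and \ref{thm:range}}
\label{app:lil}

\subsection{Upper Bounds}

\paragraph{Theorem~\ref{thm:lil}(a).}
Each $\alpha_k$ is at most $1/2$, and $\sum_{k\ge4}\alpha_k\le\alpha/\log3<\alpha$. So with probability at least $1-\alpha$ the conclusion of Theorem~\ref{thm:main} holds for all $k$ at once, including the minimizing one. For large $S_t$, take $k=\lfloor\log(S_t/\log\log S_t)\rfloor$. Then $\eta_k^{-2}=o(S_t)$, and the corresponding value of $\ell$ is
\[
\log\frac{k\log^2k}\alpha+\frac12\log(1+e^{-k}S_t)=(1+o(1))\log\log S_t .
\]
This gives the bound on $D_t^*$. For the minimizing $k$ we have $2S_t\ell\le(tD_t^*)^2$. Since $h$ is increasing and $h(\ell)\sim\ell$, the bound on $h_t^*$ follows. \qed

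\paragraph{Theorem~\ref{thm:range}(a).}
By Corollary~\ref{cor:exact}, the half-widths
\[
\tilde D_t:=\max\{D_t,\ D_t^*+(h_t^*)^{1-1/r}B_t(r)/t\}
\]
define an exact CS. Assumption~\ref{ass} gives $B_t(r)=O(t^{a+(1-a)/r})=O(\sqrt{S_t})$ almost surely. The second entry of the maximum is therefore $O(\sqrt{S_t}\log\log S_t)/t$, while $D_t\sim\sqrt{S_t\log S_t}/t$. So $\tilde D_t=D_t$ for all large $t$. \qed

\subsection{Lower Bounds}

Both lower bounds use a non-adaptive design with $Y_t(w')=0$ and a sequence of disjoint blocks of consecutive rounds. Block $k$ has $n_k$ rounds and ends at time $t_k$. Within it, $p_t(w)=p_k$ and $Y_t(w)=\pm y_k$, with one sign for the whole block. Rewards outside the blocks are fixed.

Let $s_k$ be the value of $S$ just before block $k$. Given a budget function $\tilde h$, let $R_k$ be the largest change that a trimming of cost at most $\tilde h(s_k)$ can make to the total of the rewards before block $k$.

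\begin{lemma}[Unobserved blocks]\label{lem:blocks}
Let $I_t$ satisfy \eqref{eq:moderate}. Suppose that $\sum_k(1-p_k)^{n_k}=\infty$. Suppose also that for every choice of signs, almost surely,
\begin{equation}\label{eq:gap}
2y_k\{n_k-\tilde h(s_k)/p_k\}-2R_k>\omega(s_k)
\end{equation}
for all large $k$. Then for some choice of signs, almost surely, infinitely many $I_{t_k}$ fail to cover $\tau_{t_k}$ with budget $\tilde h(S_{t_k})$.
\end{lemma}

\begin{proof}
Draw the signs independently and uniformly. Let $\mathcal H_k$ be generated by the signs and actions before block $k$. If $w$ is not drawn in block $k$, then $S_{t_k}=s_k$ and $I_{t_k}$ is the same for both signs of the block. The left side of \eqref{eq:gap} is a lower bound on the distance between the two sets of trimmed totals. Under \eqref{eq:gap}, the interval therefore fails for at least one sign.

So whenever the $\mathcal H_k$-measurable condition \eqref{eq:gap} holds, failure at $t_k$ has conditional probability at least $\frac12(1-p_k)^{n_k}$. This failure is $\mathcal H_{k+1}$-measurable. By the conditional Borel--Cantelli lemma, there are almost surely infinitely many failures. Fubini's theorem then provides a fixed sequence of signs.
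\end{proof}

\paragraph{Theorem~\ref{thm:lil}(b).}
Let $\tilde h(s)=(1-\epsilon)\log\log(s+e^e)$ and $T_k=\lceil e^{k\log^2k}\rceil$. Fill the time axis with adjacent blocks, indexed from a large $k_0$, such that $n_ky_k=T_k$.
\begin{itemize}
\item For constant probabilities, choose $p$ with $p/\{-\log(1-p)\}>1-\epsilon/2$. Set $p_k=p$ and $n_k=\lfloor\log k/\{-\log(1-p)\}\rfloor$.
\item For bounded rewards, set $y_k=1$, $n_k=T_k$ and $p_k=1-k^{-1/n_k}$.
\end{itemize}
In both cases $(1-p_k)^{n_k}\ge1/k$ and $(1-\epsilon/2)\log k\le n_kp_k\le\log k$.

By Markov's inequality and the Borel--Cantelli lemma, almost surely $w$ is drawn at most $k^2$ times in block $k$ for all large $k$. Each such draw adds $(y_k/p_k)^2\le T_k^2$ to $S$. Thus $s_k\le k^4T_{k-1}^2$ eventually. The ratio $T_k/T_{k-1}$ grows faster than any power of $k$, so $\omega(s_k)=o(T_k)$ and $R_k\le\sum_{i<k}T_i=o(T_k)$. Moreover, for large $k$,
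\[
\tilde h(s_k)\le(1-\epsilon+o(1))\log k\le(1-\epsilon/3)n_kp_k .
\]
The first term of \eqref{eq:gap} is therefore at least $2\epsilon T_k/3$, and Lemma~\ref{lem:blocks} applies. \qed

\paragraph{Theorem~\ref{thm:range}(b).}
If $a\ge1$, replace it by $3/4$. This strengthens Assumption~\ref{ass} and keeps $d:=a+(1-a)/r$ above $1/2$. So we may assume $a<1$. Take $\tilde h=0$, so that $R_k=0$, and set
\[
t_k=2^{4^k},\qquad n_k=\lfloor t_k^a\rfloor,\qquad p_k=t_k^{-a}/2,\qquad y_k=(t_k/n_k)^{1/r}.
\]
Start from an index large enough that $n_k\le t_k/2$. Outside the blocks, let $p_t(w)=1/2$ and $Y_t(w)=1$.

We first check Assumption~\ref{ass}. Both probabilities are at least $t^{-a}/4$. For finite $r$,
\[
\sum_{j\le t}|Y_j(w)|^r\le t+\sum_{k:\,t_k\le2t}t_k\le5t,
\]
and for $r=\infty$ the rewards are bounded by one. All but $o(t)$ of the first $t$ rounds lie outside the blocks, so $\liminf_tS_t/t\ge2$ by the strong law of large numbers.

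Next, $(1-p_k)^{n_k}\ge1-n_kp_k\ge1/2$. Block $i$ adds at most $(n_iy_i/p_i)^2\le4t_i^4=4t_{i+1}$ to $S$, and any other round adds at most $4$. Hence $s_k\le12t_k$. On the other hand, $n_ky_k\ge t_k^d/2$ with $d>1/2$. So \eqref{eq:gap} holds for large $k$, and Lemma~\ref{lem:blocks} gives the first claim.

Finally, apply this claim to the moderate sequence $\hat\tau_t\pm2D_t$. For the resulting rewards, any half-widths with $\tilde D_t/D_t\to1$ almost surely miss $\tau_t$ with probability one. So $\hat\tau_t\pm D_t$ is not an asymptotic CS. \qed

\end{document}
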